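# Higher-order stochastic dominance has no finite quantile formula

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order stochastic dominance can be checked by comparing integrals of two quantile functions. It is proved that dominance of order $N\ge3$ has no characterization, linear or not, built from the quantile functions by finitely many pointwise continuous operations, running integrals and running extrema. More generally, among risk-averse expected utility criteria invariant under changes of location and scale, such a formula exists only for a one-parameter family joining second-order dominance to the comparison of means.

**Keywords** Stochastic dominance · Quantile function · Lorenz curve · Communication complexity

## 1 Introduction

A random variable (r.v.) $X$ dominates an r.v. $Y$ by second-order stochastic dominance (SSD) if no risk-averse expected utility maximizer prefers $Y$ to $X$. In terms of the quantile functions $q_X$ and $q_Y$, this means that

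$$\int_0^\alpha (q_X-q_Y)\,d\beta\ge0,\qquad \alpha\in[0,1]. \tag{1}$$

Condition (1) compares sorted returns rank by rank. It is the generalized Lorenz criterion of inequality measurement, and it underlies the small portfolio efficiency tests of Post [17] and Grechuk [6].

Dominance of order $N$ (NSD), written $X\succeq_N Y$, uses only the utility functions with $(-1)^{j-1}u^{(j)}\ge0$ on $\mathbb R$ for $j=1,\dots,N$. It is equivalent to

$$E(t-X)_+^{N-1}\le E(t-Y)_+^{N-1},\qquad t\in\mathbb R, \tag{2}$$

see [20, Proposition 1]. A counterpart of (1) for $N\ge3$ has been sought for a long time. Levy [10] stated that one more integration of (1) gives third-order dominance, and Ng [14] disproved this. Repeated integration leads instead to the inverse dominance of Muliere and Scarsini [12]. Bellini and Caperdoni [4] showed that nontrivial coherent distortion risk measures, which are linear in the quantile function, do not respect third-order dominance.

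Nonlinear conditions have had partial success. For equal means and Lorenz curves that cross once, third-order dominance reduces to a comparison of variances, see Atkinson [2] and Shorrocks and Foster [19]. Davies and Hoy [5] proposed conditions on partial variances for several crossings. Le Breton and Peluso [9] obtained Lorenz-type characterizations of two modified third-order relations. The exact characterizations of Pichler [16] and Lakshmanan et al. [8] retain a search over the threshold $t$ in (2). Grechuk [6, Section 3] identified the lack of a convenient quantile representation as the obstacle to extending his test to NSD.

We prove that no such representation exists in a wide class of *quantile formulas*. The class contains (1), its iterated integrals and the variance conditions, and it allows arbitrary continuous nonlinearities. We also determine all risk-averse expected utility criteria, invariant under changes of location and scale, that have a formula in this class. They are

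$$\gamma\,(EX-EY)+(1-\gamma)\int_0^\alpha (q_X-q_Y)\,d\beta\ge0,\qquad\alpha\in[0,1], \tag{3}$$

for a fixed $\gamma\in[0,1]$. Every other such criterion requires the lower and upper halves of the sorted data to exchange unboundedly many continuous statistics as the number $T$ of scenarios grows. For NSD with $N\ge3$, at least $\log_2T-O(1)$ statistics are needed, and order $T$ if the data are read once, even for distributions whose first $N-1$ moments agree.

Counting continuous real messages goes back to Mount and Reiter [11] and Abelson [1]. The trade-off we obtain for NSD resembles that of Munro and Paterson [13] for selection.

## 2 Quantile formulas

All r.v.s being compared take finitely many values. We write $F_X$ for the distribution function of $X$ and put $q_X(\alpha)=\inf\{t\mid F_X(t)>\alpha\}$, $\alpha\in[0,1)$.

A *risk-averse criterion* is given by a set $\mathcal U$ of nondecreasing concave functions $\mathbb R\to\mathbb R$, not all constant: $X\succeq Y$ if $Eu(X)\ge Eu(Y)$ for all $u\in\mathcal U$. It is *invariant* if $X\succeq Y$ implies $aX+b\succeq aY+b$ for all $a>0$ and $b\in\mathbb R$.

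A *quantile expression* is a function of $\alpha\in[0,1)$ obtained from $\alpha$, $q_X(\alpha)$ and $q_Y(\alpha)$ in finitely many steps. A step either applies a continuous function $\mathbb R^l\to\mathbb R$ pointwise to earlier expressions, or forms from an earlier expression $f$ one of

$$\int_0^\alpha f,\qquad \int_\alpha^1 f,\qquad \inf_{[0,\alpha]}f,\qquad \inf_{[\alpha,1)}f. \tag{4}$$

A *quantile formula* is a condition "$(f_1(\alpha),\dots,f_l(\alpha))\in\mathcal Z$ for all $\alpha$", where the $f_i$ are quantile expressions and $\mathcal Z\subset\mathbb R^l$ is an arbitrary set.

**Example 1** Conditions (1) and (3) are quantile formulas. So is the requirement that $\int_0^\alpha q_X^2\le\int_0^\alpha q_Y^2$ whenever $\int_0^\alpha q_X=\int_0^\alpha q_Y$. Means, higher moments and Gini mean differences may appear anywhere in a formula. The definition does not allow an integrand with a further free variable, such as $t$ in (2), or the substitution of an expression for $\alpha$.

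We use a more general model. In a *rule*, each of two players holds an input, and they send messages $s_1\in\mathbb R^{k_1},\dots,s_p\in\mathbb R^{k_p}$, with $k_j\ge1$, in a fixed order. Each message is a continuous function of the sender's input and the earlier messages. Each player then checks an arbitrary condition on that player's own input and the messages. The rule *accepts* if both conditions hold. Its *size* is $k_1+\dots+k_p$.

If two accepted pairs of inputs produce the same messages, then exchanging their second inputs again gives accepted pairs. We call this the *exchange property*.

Let $T$ be even, and let $X,Y$ have equally likely values $x_1\le\dots\le x_T$ and $y_1\le\dots\le y_T$. A *rule for $T$ scenarios* has inputs $(x_i,y_i)_{i\le T/2}$ and $(x_i,y_i)_{i>T/2}$, and accepts exactly when $X\succeq Y$.

**Proposition 1** *A quantile formula for $\succeq$ with $k$ steps of type (4) gives a rule of size $k$ for every even number of scenarios.*

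*Proof* The players evaluate the expressions in order, one on $[0,1/2)$ and the other on $[1/2,1)$. A pointwise step needs no message. A step (4) needs one number, the integral or infimum of $f$ over one half. By induction, each player's part of each expression is continuous, in the supremum norm, in that player's input and the messages. Finally each player checks membership in $\mathcal Z$ on one half. □

**Theorem 1** *For an invariant risk-averse criterion $\succeq$, the following statements are equivalent:*

(a) *$\succeq$ is given by a quantile formula;*

(b) *for some $k$, it has a rule of size $k$ for $T$ scenarios for infinitely many even $T$;*

(c) *$\succeq$ is given by (3) for some $\gamma\in[0,1]$.*

**Corollary 1** *There is no quantile formula for NSD with $N\ge3$, for infinite-order dominance, or for dominance under decreasing absolute risk aversion.*

*Proof* These criteria are invariant. Their classes contain $-e^{-ct}$ for all $c>0$, so dominance implies $\min X\ge\min Y$. This excludes (3) with $\gamma>0$. They are also implied by $\succeq_3$, and so accept $X=(1,1,1,3)$, $Y=(0,2,2,2)$ on four equally likely scenarios. This pair violates (1), which excludes $\gamma=0$. □

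**Theorem 2** *For every $N\ge3$ there is $c_N>0$ such that every rule for $\succeq_N$ and $T$ scenarios satisfies*

$$(k_1+1)\cdots(k_p+1)\ge c_NT.$$

*This holds even if the rule is required to be correct only when $EX^j=EY^j$ for $j=1,\dots,N-1$.*

Thus the size is at least $\log_2(c_NT)$. A single message needs dimension at least $c_NT-1$, while dimension $T$ suffices to send an entire input.

## 3 Convex sets decided by few messages

Let $A$ be a compact metric space and $Q$ a compact convex set in a Euclidean space. Following Holsztyński [7], a continuous map $\pi:A\to Q$ is *universal* if it agrees at some point with every continuous $g:A\to Q$. Universal maps are onto. By Brouwer's theorem, a map with a continuous right inverse is universal. Part (ii) below is in the spirit of waist inequalities for Urysohn width [3].

**Proposition 2** *Let $\pi:A\to Q$ be universal.*

(i) *If $Q'\subset Q$ is nonempty, compact and convex, then $\pi:\pi^{-1}(Q')\to Q'$ is universal.*

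(ii) *If $Q=Q_0\times\dots\times Q_k$ and $f:A\to\mathbb R^k$ is continuous, then $\pi_i:f^{-1}(s)\to Q_i$ is universal for some $s$ and $i$.*

*Proof* By Tietze's theorem, maps into compact convex sets extend from closed subsets of $A$. For (i), extend $g:\pi^{-1}(Q')\to Q'$ to a map $A\to Q'$. A point where it agrees with $\pi$ lies in $\pi^{-1}(Q')$.

Suppose (ii) fails. For each $s\in f(A)$ there are continuous maps $g_{s,i}:A\to Q_i$ that differ from $\pi_i$ everywhere on $f^{-1}(s)$. By compactness, they do so on $f^{-1}(O_s)$ for a neighbourhood $O_s$ of $s$.

Cover $f(A)$ by $k+1$ finite families, each consisting of disjoint closed cubes, with every cube inside some $O_s$. To do this, take a fine cubic grid, shift it by $i/(k+1)$ of the cube diagonal for $i=0,\dots,k$, and shrink the cubes slightly. Each coordinate of a point is near a wall of at most one grid, so some family covers the point.

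On the preimage of each cube of family $i$, let $g_i$ be the corresponding $g_{s,i}$, and extend $g_i$ to $A$. Then $(g_0,\dots,g_k)$ agrees with $\pi$ nowhere, a contradiction. □

Let $B$ be a closed convex set with nonempty interior in a Euclidean space $E$, and let $O$ be an open convex set meeting $\partial B$. A *piece* is a nonempty relatively open subset of $\partial B\cap O$. A *normal* at $z$ is a nonzero linear functional maximized over $B$ at $z$. The *rank* of a piece is the dimension of the span of all its normals. We use standard facts on faces and subgradients [18], and the following observation.

> (∗) If at each point of a piece some normal annihilates $\delta$, then the piece is locally invariant under translation along $\delta$, and all its normals annihilate $\delta$.

Indeed, $\partial B$ is locally the graph of a convex function, and a convex function of one variable that has the same subgradient at every point is affine.

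Call $(B,O)$ *$k$-decidable* if, for every compact $\Gamma\subset O\setminus\partial B$, some rule of size $k$ with inputs $\delta,\xi\in\frac12O$ correctly decides whether $\delta+\xi\in B$ whenever $\delta+\xi\in\Gamma$. This property passes to smaller $O$, and to sections by affine subspaces that meet $\operatorname{int}B$.

**Proposition 3** *If $(B,O)$ is $k$-decidable, then some piece has rank at most $D=k^22^k$.*

*Proof* Split all messages into real numbers. For $z\in\partial B\cap O$, let

$$L_z=\{\delta\mid z\pm s\delta\in B\text{ for some }s>0\}.$$

This is the direction space of the smallest face containing $z$. Normals at $z$ vanish on it, so $\operatorname{codim}L_z\ge1$.

*Step 1: $\operatorname{codim}L_z\le k$.* Otherwise take a small sphere about $0$ in a $(k+1)$-dimensional subspace meeting $L_z$ only at $0$. For each $\delta$ on this sphere, one of $z\pm2\delta$ is outside $B$. By compactness, there are $z'\in O\cap\operatorname{int}B$ near $z$ and $\varepsilon>0$ such that one of $z'\pm2\delta$ is always at distance at least $\varepsilon$ from $B$. Let $\Gamma$ consist of $z'$ and all such points.

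The inputs $(z'/2+\delta,z'/2-\delta)$ are accepted. By the Borsuk–Ulam theorem, their messages coincide for some pair $\pm\delta$. The exchange property then gives accepted inputs with both sums $z'\pm2\delta$, a contradiction.

Put $\Delta=k2^k$. We prove by induction on $d\le k$ that, if $\operatorname{codim}L_z\le d$ throughout $\partial B\cap O$, then some piece has rank at most $d\Delta$. The case $d=0$ is vacuous.

If $\operatorname{codim}L_z=d$, the face of $z$ has no relative boundary point in $O$, since such a point would lie in a smaller face. Hence

$$(z+L_z)\cap O\subset\partial B,\quad\text{and }L_{z'}=L_z\text{ for all }z'\text{ in this set}. \tag{5}$$

Moreover, $L_z$ depends continuously on such points $z$. Indeed, if $z_n\to z$, then (5) shows that every limit of the $L_{z_n}$ lies in $L_z$.

Call $z$ *good* for a subspace $L$ if $\operatorname{codim}L_z=d$ and $L_z+L=E$.

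*Step 2: for some $L$ of codimension at most $\Delta$, some piece contains no good point.* Suppose instead that good points are dense for all such $L$. We construct inputs that defeat every rule of size $k$.

Fix a closed ball $K\subset O$ centred at a point $z_0$ that is good for $E$. Let $\Lambda$ be a subspace and $Q\subset E/\Lambda$ a compact convex set. A compact set $A\subset\frac12K$ *covers* $Q$ if the quotient map from $\{a\in A\mid a+\Lambda\in Q\}$ to $Q$ is universal.

Call $(\Lambda,Q)$, with $0\in Q$, *$j$-hard at $z$* if there is a compact $\Gamma\subset O\setminus\partial B$ with the following property. Whenever $a_1+a_2=z$ in $E/\Lambda$ and $A_i$ covers $a_i+Q$ for $i=1,2$, every rule of size $j$ errs on some inputs in $A_1\times A_2$ whose sum lies in $\Gamma$.

*Claim.* Let $z$ be good for $L$, let $\operatorname{codim}L+(2^j-1)d\le\Delta$, and let $\varepsilon>0$. Then there is a $j$-hard pair at $z$ such that

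$$\operatorname{codim}\Lambda\le2^jd,\qquad \Lambda+L=E,$$

and every point of $Q$ has a representative in $L$ of norm at most $\varepsilon$.

For $j=0$, take $\Lambda=L_z$. Choose $z^\circ\in\operatorname{int}B$ and $v_0\in L$ with $v_0\equiv z^\circ-z$ modulo $\Lambda$. Put $v=sv_0$ with $s>0$ small. Every point of $K\cap(z+v+\Lambda)$ equals $sz^\circ+(1-s)z'$ with $z'\in(z+\Lambda)\cap O$, so it lies in $\operatorname{int}B$ by (5). A normal at $z$ separates $z-4v+\Lambda$ from $B$.

Let $\Gamma$ consist of the parts of these two affine subspaces in $K$, and let $Q$ be the image of $[-2v,3v]$. Inputs congruent to $(a_1+3v,a_2-2v)$ and $(a_1-2v,a_2+3v)$ must be accepted, and those congruent to $(a_1-2v,a_2-2v)$ must be rejected. Without messages, this violates the exchange property.

For $j\ge1$, take $(j-1)$-hard pairs $(\Lambda_1^n,Q_1^n)$ at $z_1=z$ for $L$, with tolerances $\varepsilon_n\to0$. Along a subsequence, $L\cap\Lambda_1^n$ converges to a subspace $L'$ with $\operatorname{codim}L'\le\operatorname{codim}L+2^{j-1}d$.

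Choose $z'$ near $z$ and good for $L'$. Since $L_{z'}$ is near $L_z$ and $L_z+L=E$, the set $z'+L_{z'}$ meets $z+L$ at a point $z_2\in O$ with $|z_2-z|<\varepsilon/3$. By (5), $z_2$ is good for $L'$. Take a $(j-1)$-hard pair $(\Lambda_2,Q_2)$ at $z_2$ for $L'$, with tolerance $\varepsilon/3$.

For large $n$, the maps $L\cap\Lambda_1^n\to E/\Lambda_2$ are onto and have uniformly bounded right inverses. Drop the index $n$ and put $\Lambda=\Lambda_1\cap\Lambda_2$. Then $\Lambda+L=E$ and $E/\Lambda=E/\Lambda_1\times E/\Lambda_2$. Define

$$Q=(Q_1\times Q_2)+[0,1](z_2-z).$$

To represent $(q_1,q_2)\in Q_1\times Q_2$, take representatives $v_1\in L$ and $v_2\in L'$ of norms at most $\varepsilon_n$ and $\varepsilon/3$. Let $v_2'$ be the orthogonal projection of $v_2$ on $L\cap\Lambda_1$. Choose $v_3\in L\cap\Lambda_1$ congruent to $v_2-v_2'-v_1$ modulo $\Lambda_2$, with norm tending uniformly to $0$ as $n\to\infty$. Then $v_1+v_2'+v_3\in L$ represents $(q_1,q_2)$. So $Q$ has the required representatives for large $n$.

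To prove hardness, take the union of the two sets $\Gamma$. Say player 1 speaks first. By Proposition 2, there are a value of the message and $i\in\{1,2\}$ such that a compact set of inputs sending this value covers $a_1+Q_i$ modulo $\Lambda_i$. By Proposition 2(i), a compact subset of $A_2$ covers $a_2+(z_i-z)+Q_i$ modulo $\Lambda_i$. The remaining $j-1$ messages fail on these two sets. This proves the claim.

Apply the claim to $z_0$, with $L=E$, $j=k$ and $\varepsilon$ small. The ball $\frac12K$ covers $z_0/2+Q$, because representatives of least norm give a continuous right inverse. This contradicts $k$-decidability.

*Step 3.* Take $L$ and the piece from Step 2. On this piece, $L_z\cap L$ has codimension at most $d-1$ in $L$. If all normals of the piece vanish on $L$, its rank is at most $\Delta$ and we are done.

Otherwise, by (∗), there are $v\in L$ and a point of the piece at which no normal annihilates $v$. At this point $v$ or $-v$ points into $\operatorname{int}B$. So in a small box, with coordinates $(c,y,s)$ such that $L=\{c=0\}$, the set $B$ is $\{s\ge f(c,y)\}$ for a convex function $f$.

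For a ball $U$ in the $y$-space, let $W_U(c)$ be the span of the vectors $(a,-1)$ with $a\in\partial_yf(c,y)$, $y\in U$. The induction hypothesis applies to each section $c=\mathrm{const}$. Hence, for every $c$, some $U$ in a fixed countable family has $\dim W_U(c)\le(d-1)\Delta$.

The space $W_U(c)$ is spanned by vectors coming from points where $f(c,\cdot)$ is differentiable. At these points subgradients vary continuously with $c$, so $\dim W_U(c)$ is lower semicontinuous. By Baire's theorem, one ball $U$ works for an open set of $c$. Write $W=W_U$, and choose $c_0$ in this open set with $\dim W(c_0)$ maximal.

Choose differentiability points $y_i\in U$ of $f(c_0,\cdot)$ that give a basis of $W(c_0)$. Choose subgradients $(b_i(c),a_i(c))$ of $f$ at $(c,y_i)$. For $c$ near $c_0$, the vectors $(a_i(c),-1)$ form a uniformly well-conditioned basis of $W(c)$.

If $(\delta,\sigma)\perp W(c)$ has norm at most a small fixed constant, then $f(c,y_i+\delta)=f(c,y_i)+\sigma$. The subgradient inequalities at $(c',y_i)$ and $(c,y_i)$ therefore give

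$$a_i(c')\cdot\delta-\sigma\le f(c,y_i)-f(c',y_i)-b_i(c')\cdot(c-c')\le(b_i(c)-b_i(c'))\cdot(c-c').$$

Thus the orthogonal projectors $\Pi(c)$ on $W(c)$ satisfy

$$\|\Pi(c)-\Pi(c')\|\le\mathrm{const}\sum_i(b_i(c)-b_i(c'))\cdot(c-c').$$

Divide a segment near $c_0$ into $n$ equal parts and add these inequalities. The right-hand sides telescope to $O(1/n)$, so $W(c)$ is constant near $c_0$. The corresponding piece has rank at most $\operatorname{codim}L+\dim W(c_0)\le d\Delta$. □

## 4 The classification

In Theorem 1, (c) ⇒ (a) is clear and (a) ⇒ (b) is Proposition 1. This section proves (b) ⇒ (c).

Write $\langle m,h\rangle=\int_{\mathbb R}mh\,dt$. Let $C$ be the set of nonincreasing right-continuous functions $m:\mathbb R\to[0,\infty)$ with $\langle m,F_Y-F_X\rangle\ge0$ whenever $X\succeq Y$. It contains the right derivatives of all $u\in\mathcal U$. Hence $X\succeq Y$ if and only if $\langle m,F_Y-F_X\rangle\ge0$ for all $m\in C$. The set $C$ is a convex cone, closed under almost everywhere convergence and under the substitutions $t\mapsto at+b$, $a>0$.

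Let $\sigma_r$ equal $1$ on $(-\infty,0)$ and $r$ on $[0,\infty)$. If $m\in C$ and $m(t_0-)>0$, then $m(t_0+at)/m(t_0-)$ tends to $\sigma_r(t)$ as $a\downarrow0$, where $r=m(t_0)/m(t_0-)$. So $\gamma=\min\{r\mid\sigma_r\in C\}$ exists, and

$$m(t)\ge\gamma\,m(t-)\qquad(m\in C,\ t\in\mathbb R). \tag{6}$$

Integrated distribution and quantile functions are convex conjugates [15]. It follows that

$$\inf_t\int_{-\infty}^t(F_Y-F_X)=\min_\alpha\int_0^\alpha(q_X-q_Y),$$

so the translates of $\sigma_\gamma$ generate exactly (3). If every $m\in C$ satisfies $m(t)\ge\gamma m(s)$ for all $s<t$, then on each bounded interval every $m$ is a nonnegative mixture of these translates, and (c) holds. We therefore assume that

$$m(t)<\gamma\,m(s)\quad\text{for some }m\in C\text{ and }s<t, \tag{7}$$

and derive a contradiction from (b). Note that (7) implies $\gamma>0$.

Fix a smooth function $w$ that equals $e^t$ for $t\le-1$, is positive for $t<0$, and vanishes for $t\ge0$. Put

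$$M=\{m\in C\mid\langle m,w\rangle\le1\}.$$

Since $m(t)\int_{-\infty}^tw\le1$ on $M$, this set is locally uniformly bounded. By Helly's theorem and Fatou's lemma, it is compact in $L^1_{\rm loc}$. The next proof is a rescaling argument of the kind used by Zalcman [21].

**Proposition 4** *Under (7), some $m_0\in M$ satisfies $m_0(+\infty)<\gamma\,m_0(1)$.*

*Proof* If the function $m$ in (7) is bounded, translate it and multiply it by a constant. Otherwise fix $\lambda>1/\gamma$. For large $n$, put

$$t_n=\sup\{t\mid m(t)\ge\lambda^n\},\qquad d_n=t_n-t_{n+1}.$$

Then $t_n\to-\infty$, and $d_n>0$ by (6).

For every $l$ there is $n$ with $t_n-t_{n+j}\ge jd_n/2$ for $j=1,\dots,l$. Otherwise every $n$ would have some $n'>n$ with $d_{n'}<d_n/2$ and $t_n-t_{n'}\le ld_n/2$. Iterating would give a bounded subsequence of $(t_n)$.

For such $n$, the function $\lambda^{-n}m(t_n+d_nt)$ is at least $\lambda$ for $t<-1$, at most $1$ for $t>0$, and at most $\lambda^j$ for $t>-j/2$ when $j\le l$. Letting $l\to\infty$ gives $\bar m\in C$ with the first two properties and $\bar m(t)\le\lambda^{2|t|+1}$. For small $a>0$, a positive multiple of $\bar m(at-3)$ is the required $m_0$. □

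For $g\in C_c^\infty(\mathbb R)$, define

$$\rho(g)=\max_{m\in M}\,(-\langle m,g\rangle).$$

If $\rho(g)=1$, call the maximizers the *contacts* of $g$. In this case $h=w+g$ satisfies $\langle m,h\rangle\ge0$ for all $m\in C$, with the value $+\infty$ allowed and with equality at contacts.

By invariance, for a contact $m$ the integral $\int m(t)h(at+b)\,dt$ is minimal at $(a,b)=(1,0)$. Call $m$ *regular* if $\int_{-\infty}^0m(t)e^{(1-\varepsilon)t}dt<\infty$ for some $\varepsilon>0$. Differentiation under the integral gives

$$\langle m,h'\rangle=0\ \text{ for every contact},\qquad\langle m,th'\rangle=0\ \text{ for every regular contact}. \tag{8}$$

**Proposition 5** *Assume (b). Let $\rho(g)=1$, and let $h=w+g$ be positive and monotone on the closure of a bounded interval $J=(a,b)$.*

(i) *Some contact of $g$ satisfies on $J$ a nontrivial homogeneous linear differential equation with constant coefficients, of order at most $D$.*

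(ii) *If $g$ is supported in $[0,\infty)$ and $a>0$, some contact of $g$ is a polynomial of degree less than $D$ on $J$.*

*Proof* We may assume that no contact vanishes identically on $J$. By compactness and monotonicity, all contacts are then positive on a common subinterval of $J$. A nonzero smooth $\eta^*\ge0$ supported there satisfies $\rho(g+\eta^*)<1$.

Let $E\subset C_c^\infty(J)$ be any finite-dimensional space containing $\eta^*$, and put

$$B=\{\eta\in E\mid\rho(g+\eta)\le1\}.$$

This convex set has nonempty interior. Its boundary is $\{\eta\mid\rho(g+\eta)=1\}$ and contains $0$. If $m$ is a contact of $g+\eta$, then $-\langle m,\cdot\rangle$ is a normal at $\eta$.

Choose $\nu>0$ with $\nu(b-a)<\min\{h(a),h(b)\}$. Let $O\subset E$ be any open ball about $0$ on which $\sup|\eta'|<\nu$.

*Step 1: $(B,O)$ is $k$-decidable.* Let $\Gamma\subset O\setminus\partial B$ be compact, with $|\rho(g+\eta)-1|\ge2\varepsilon>0$ on $\Gamma$. Choose $R>1$ such that $(-R,R)$ contains $[a,b]$ and the support of $g$. Write $\|m\|_S=\int_{-S}^\infty mw$. For some large $S>R+1$,

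$$-\langle m,g+\eta\rangle\le(1-\varepsilon)\|m\|_S\qquad(m\in C,\ \eta\in\Gamma\cap B). \tag{9}$$

Otherwise, counterexamples normalized by $\|m\|_S=1$ would have, as $S\to\infty$, a subsequential limit in $M$. This would give $\rho(g+\eta)\ge1-\varepsilon$ for some $\eta\in\Gamma\cap B$.

Let $V(t)=\int_b^t(\max\{-h',0\}+\nu)$. For $\delta,\xi\in\frac12O$, define on $[-S,R)$

$$\Phi_\delta=\tfrac12+\kappa(V-\delta),\qquad\Psi_\xi=\tfrac12+\kappa(V+h+\xi).$$

Extend both functions by $0$ to the left and by $1$ to the right. For small $\kappa>0$ they are distribution functions, strictly increasing on $[-S,R]$. Monotonicity of $h$ on $J$ and the choice of $\nu$ give

$$\Phi_\delta(b)=\tfrac12<\Psi_\xi(a).$$

Let $x_i$ and $y_i$ be the quantiles of $\Phi_\delta$ and $\Psi_\xi$ at the levels $(i-\frac12)/T$. By the last display, the lower half of the data depends only on $\delta$, and the upper half only on $\xi$. Both depend continuously on these arguments.

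The resulting $F_X$ and $F_Y$ are within $1/(2T)$ of $\Phi_\delta$ and $\Psi_\xi$, and equal them outside $[-S,R)$. Also $\int_{-S}^Rm\le(S+R)e^S\|m\|_S$, since $m$ is nonincreasing. Therefore, for all $m\in C$,

$$\big|\langle m,F_Y-F_X\rangle-\kappa\big(\|m\|_S+\langle m,g+\delta+\xi\rangle\big)\big|\le\frac{(S+R)e^S}{T}\,\|m\|_S.$$

Take $T$ as in (b) with $(S+R)e^S/T<\kappa\varepsilon$. If $\delta+\xi\in\Gamma\cap B$, then (9) gives $X\succeq Y$. If $\delta+\xi\in\Gamma\setminus B$, a maximizer in $\rho(g+\delta+\xi)$ shows that $X\not\succeq Y$. So the rule for $T$ scenarios is the required rule.

*Step 2: proof of (i).* By Proposition 3, some piece has rank at most $D$. Let $Z\subset E$ be the common kernel of its normals. At every point $\eta$ of the piece, choose a contact $m_\eta$ of $g+\eta$.

Let $\delta\in Z$. By (∗), $m_\eta$ is also a contact of $g+\eta+s\delta$ for small $s$. Subtracting the two instances of (8) gives $\langle m_\eta,\delta'\rangle=0$. This holds throughout the piece, so (∗) yields

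$$\delta\in Z,\ \delta'\in E\ \Longrightarrow\ \delta'\in Z. \tag{10}$$

Let $\mathcal P$ be the set of powers of the operator $\delta\mapsto\delta'$, including the identity. Let $\theta_1,\theta_2,\dots$ be dense in $C_c^\infty(J)$. Take for $E$ the span of $\eta^*$ and all $P\theta_i$, where $i\le n$ and $P\in\mathcal P$ has at most $n$ factors. Take $O$ so small that $\sup|\eta|<1/n$ on it, and let $m_n$ be one of the chosen contacts.

By (10), if $\delta\in Z\cap\operatorname{span}(\theta_1,\dots,\theta_n)$, then all these $P\delta$ lie in $Z$. Since $\operatorname{codim}Z\le D$, the matrix $(\langle m_n,P\theta_i\rangle)_{P,i}$ has rank at most $D$.

A subsequence of $(m_n)$ converges to a contact $m$ of $g$, and the rank bound passes to the limit. Thus the distributions $\delta\mapsto\langle m,P\delta\rangle$ on $J$, for $P\in\mathcal P$, span a space $W$ of dimension at most $D$. It contains $m|_J$ and is closed under differentiation. This proves (i), and shows that $W$ consists of exponential polynomials.

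*Step 3: proof of (ii).* First, every $\tilde g\in C_c^\infty(\mathbb R)$ supported in $[0,\infty)$ with $\rho(\tilde g)=1$ has a regular contact. To see this, apply (i) on $(-n,-1)$, where $w+\tilde g=e^t$. Normalize the coefficients of the equations and let $n\to\infty$. We obtain a contact $m$ that is an exponential polynomial on $(-\infty,-1)$. The exponential polynomial $m(t)e^t$ is integrable there, so it decays exponentially, and $m$ is regular.

Under the assumptions of (ii), we can therefore choose all $m_\eta$ in Step 2 to be regular. The second equation in (8) then gives (10) with $t\delta'$ in place of $\delta'$. Repeat Step 2 with $\mathcal P$ consisting of all products of $\delta\mapsto\delta'$ and $\delta\mapsto t\delta'$.

Now $W$ is also closed under $f\mapsto(tf)'$. For every complex $\zeta\ne0$, this operator raises the degree of the polynomial coefficient of $e^{\zeta t}$. Since $W$ is finite-dimensional, it consists of polynomials. Their degrees are less than $D$, because $W$ is closed under differentiation. □

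*Proof of Theorem 1* Assume (b) and (7), and take $m_0$ from Proposition 4. An exponential density $\psi$ on $(0,\infty)$ with a sufficiently large mean satisfies

$$\rho_0:=\gamma\,m_0(1)-\langle m_0,\psi\rangle>0.$$

For $n\ge2$, let $\varphi_n$ be a smooth probability density supported in $(0,1/n)$. Let $\psi_n\in C_c^\infty(0,\infty)$ satisfy $0\le\psi_n\le\psi$, with $\psi_n=\psi$ on $[2/n,n]$. Testing with $m_0$ gives $\rho_n:=\rho(\psi_n-\gamma\varphi_n)\ge\rho_0$.

Apply Proposition 5(ii) to $g=(\psi_n-\gamma\varphi_n)/\rho_n$ and $J=(2/n,n)$. It gives $m_n\in M$ that is a polynomial of degree less than $D$ on $J$ and satisfies

$$\gamma\langle m_n,\varphi_n\rangle-\langle m_n,\psi_n\rangle\ge\rho_0.$$

Pass to a subsequence with limit $m\in M$. On $(0,\infty)$, this limit is a bounded polynomial, and hence equals the constant $m(0)$. So $\langle m_n,\psi_n\rangle\to m(0)$. Also $\langle m_n,\varphi_n\rangle\le m_n(t)$ for every $t<0$. It follows that $\gamma\,m(0-)-m(0)\ge\rho_0>0$, which contradicts (6). □

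## 5 The bound for $N$-th order dominance

*Proof of Theorem 2* Put $r=N-1\ge2$. By (2), $X\succeq_NY$ if and only if

$$H(t)=\sum_i(t-y_i)_+^r-\sum_i(t-x_i)_+^r$$

is nonnegative. If $H$ has compact support, the first $r$ moments of $X$ and $Y$ agree. This will be so for all pairs we construct.

*A base pair.* Expand $P(t)=t^2+t^r$ in the B-splines of degree $r$ with knots in $\mathbb Z/n$. The coefficients are rational, and the $j$-th equals $P(j/n)+O(1/n)$, uniformly for $|j|\le n$. Keep only the terms with $|j|\le n/2$. For large $n$, their sum equals $P$ on $[-\frac14,\frac14]$ and involves only positive coefficients elsewhere. It is therefore nonnegative.

A positive integer multiple $H_0$ of this sum is an integer combination of truncated powers. Hence it is the function $H$ of two lists, which have the same length $n_0$ because $H_0$ has compact support. These lists have no entries near $0$. Let $n_x$ and $n_y$ count their negative entries. The coefficient of $t^r$ near $0$ shows that $n_y-n_x\ge1$.

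Take a rooted tree of depth $p$ in which each node at depth $j-1$ has $k_j+1$ children. Let $\mu$ be $2r$ times the number of nodes, so that $\mu\le4r\prod_j(k_j+1)$. Repeat every entry of the base pair $\mu$ times, and put $G=\mu H_0$.

We will add $\mu$ movable entries to each list, all in a small open interval $I$ about $0$. Whatever their positions, $H$ is convex on $I$. For $r=2$, this follows from $H''\ge2\mu(n_y-n_x)-2\mu\ge0$. For $r\ge3$ and $I$ small, it follows from $H''\ge\mu-\mu r(r-1)|I|^{r-2}\ge0$.

*The movable entries.* Each node $v$ receives a point $t_v$ and an open interval $I_v\ni t_v$, starting with $0$ and $I$ at the root. Let $\ell_v$ be the tangent to $G$ at $t_v$. At the root, $\ell_v=0$.

Choose $z_1<\dots<z_r<t_v<z_{r+1}<\dots<z_{2r}$ in $I_v$. Any $r$ of the polynomials $(t-z_i)^{r-1}$ form a basis of the polynomials of degree less than $r$. By the inverse function theorem, for affine functions $a$ in a small closed square $Q_v$ centred at $0$, there are points $z_i(a)$ near $z_i$, continuous in $a$, such that

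$$\sum_{i\le r}\big[(t-z_i(a))^r-(t-z_i)^r\big]=a(t)=-\sum_{i>r}\big[(t-z_i(a))^r-(t-z_i)^r\big].$$

For $a_v,b_v\in Q_v$, add the points $z_i(-a_v)$ to the $x$-list and the points $z_i(b_v)$ to the $y$-list. Their total contribution to $H$ vanishes outside $I_v$, and equals $a_v+b_v$ on a fixed open interval $I_v'\ni t_v$.

For the children $v'$ of $v$, choose distinct points $t_{v'}\in I_v'$ so near $t_v$ that $\ell_v-\ell_{v'}\in Q_v$. Choose disjoint intervals $I_{v'}\subset I_v'$ around them.

Outside $I$ we have $H=G\ge0$. The movable $x$-entries have ranks at most $\mu n_x+\mu\le\mu n_y$, and the movable $y$-entries have ranks above $\mu n_y$. Suppose that $T\ge2\mu(n_0+1)$. Add common entries to both lists, far to the left and right, so that the lists have length $T$ and rank $\mu n_y$ becomes rank $T/2$. The first player's input is then a continuous function of $(a_v)$, and the second player's input is a continuous function of $(b_v)$.

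*Defeating the rule.* We descend the tree, one level per message. At node $v$ we keep a compact set of parameters for each player, with three properties:

- all pairs from the two sets produce the same messages so far;
- the parameters at proper ancestors of $v$ are fixed, and their total over both players is $-\ell_v$;
- each set projects universally onto the product of the squares in the subtree of $v$.

These properties hold at the root. Before message $j$, fix the sender's parameter at $v$ to be $0$. By Proposition 2, for some value of the message, the sender's remaining set projects universally onto the squares in the subtree of some child $v'$. Fix the other player's parameter at $v$ to be $\ell_v-\ell_{v'}$, and that player's parameters in the other children's subtrees to be $0$. By Proposition 2(i), the three properties hold at $v'$.

After the last message, $v$ is a leaf, and each player can still have any parameter in $Q_v$. Near $t_v$,

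$$H=G-\ell_v+a_v+b_v.$$

If $a_v$ and $b_v$ are constants, then $t_v$ minimizes the convex function $H$ on $I$. So dominance holds exactly when $a_v+b_v\ge0$. For small $\varepsilon>0$, the rule must accept $(\varepsilon,-\varepsilon)$ and $(-\varepsilon,\varepsilon)$, and reject $(-\varepsilon,-\varepsilon)$. This violates the exchange property. Hence

$$T<2\mu(n_0+1)\le8r(n_0+1)\prod_j(k_j+1).\qquad\square$$

## 6 Conclusions and future research

Among invariant risk-averse criteria, the family (3) is the only one with a quantile formula. For every other such criterion, the smallest size of a rule tends to infinity with the number of scenarios. In particular, neither iterated quantile integrals nor partial variance conditions can be turned into a characterization of third-order dominance by adding finitely many terms of the same kind, even when the means and variances are equal.

Neither assumption of Theorem 1 can be dropped. A single concave utility function $u$ gives the formula $\int_0^1(u(q_X)-u(q_Y))\ge0$, but in general not an invariant criterion. First-order dominance is invariant and has the formula $q_X\ge q_Y$, but is not risk-averse. The results concern representations, and do not exclude fast NSD-efficiency tests based on (2).

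Two quantitative questions remain open. We do not know whether Theorem 2 is sharp for more than one message. It would also be interesting to know whether its logarithmic lower bound holds for every invariant risk-averse criterion outside the family (3).

## References

1. Abelson, H.: Lower bounds on information transfer in distributed computations. J. ACM **27**, 384–392 (1980)
2. Atkinson, A.B.: More on the measurement of inequality. J. Econ. Inequal. **6**, 277–283 (2008)
3. Balitskiy, A., Berdnikov, A.: Waist of maps measured via Urysohn width. Trans. Am. Math. Soc. **375** (2022)
4. Bellini, F., Caperdoni, C.: Coherent distortion risk measures and higher-order stochastic dominances. N. Am. Actuar. J. **11**(2), 35–42 (2007)
5. Davies, J., Hoy, M.: Making inequality comparisons when Lorenz curves intersect. Am. Econ. Rev. **85**, 980–986 (1995)
6. Grechuk, B.: A simple SSD-efficiency test. Optim. Lett. **8**, 2135–2143 (2014)
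7. Holsztyński, W.: Universal mappings and fixed point theorems. Bull. Acad. Polon. Sci. **15**, 433–438 (1967)
8. Lakshmanan, R., Pichler, A., Kopa, M.: Higher-order stochastic dominance constraints in optimization. arXiv:2501.14565 (2025)
9. Le Breton, M., Peluso, E.: Third-degree stochastic dominance and the von-Neumann-Morgenstern independence property. Working paper, University of Toulouse (2006)
10. Levy, H.: Stochastic dominance and expected utility: survey and analysis. Manage. Sci. **38**, 555–593 (1992)
11. Mount, K., Reiter, S.: The informational size of message spaces. J. Econ. Theory **8**, 161–192 (1974)
12. Muliere, P., Scarsini, M.: A note on stochastic dominance and inequality measures. J. Econ. Theory **49**, 314–323 (1989)
13. Munro, J.I., Paterson, M.S.: Selection and sorting with limited storage. Theor. Comput. Sci. **12**, 315–323 (1980)
14. Ng, M.C.: A remark on third degree stochastic dominance. Manage. Sci. **46**, 870–873 (2000)
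15. Ogryczak, W., Ruszczyński, A.: Dual stochastic dominance and related mean-risk models. SIAM J. Optim. **13**, 60–78 (2002)
16. Pichler, A.: Higher order measures of risk and stochastic dominance. arXiv:2402.15387 (2024)
17. Post, T.: Empirical tests for stochastic dominance efficiency. J. Finance **58**, 1905–1932 (2003)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
19. Shorrocks, A.F., Foster, J.E.: Transfer sensitive inequality measures. Rev. Econ. Stud. **54**, 485–497 (1987)
20. Wang, R., Wu, Q.: The reference interval in higher-order stochastic dominance. arXiv:2411.15401 (2024)
21. Zalcman, L.: A heuristic principle in complex function theory. Am. Math. Monthly **82**, 813–817 (1975)
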